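# RANDOM VERSUS NON-RANDOM GLOBAL SEARCH OF LIPSCHITZ FUNCTIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We study the number of evaluations needed to minimize a function with known Lipschitz constant, in the worst case over all functions whose level sets obey a given volume bound. A progressive search method is described in a random and a non-random version. Without knowing the bound, each version is minimax among methods of its kind, up to a polynomial factor and a slight relaxation of the bound and of the accuracy. For functions on Euclidean space whose level sets are at most three times as large as those of a fixed radial profile, we find the exact exponential growth rate in the dimension of both minimax costs, at any fixed accuracy. If the profile grows linearly at infinity, randomization gains an exponential factor. For one profile, it reduces an exponential cost to a polynomial one.

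*Key words:* Global Optimization, Random Search, Lipschitz Functions, Minimax Cost, Level Sets, Isoperimetric Inequalities.

## 1. Introduction

Let Q be a real-valued function of d variables with

$$|Q(x)-Q(y)|\le \|x-y\|, \tag{1}$$

the known Lipschitz constant having been scaled to one. Each poor value of Q rules out a ball as a location for the minimum. Piyavskii [17] and Shubert [18] built non-random methods on this fact. Devroye [4] proposed to sample uniformly outside the excluded balls, a method later analyzed by Malherbe and Vayatis [13]. His motive came from comparisons of crude search with grid search [1], which suggested that randomization should also help a *sequential* search when d is large. We determine by how much it helps.

Over the class of all functions satisfying (1), random and non-random methods have the same order of error (see [15]). A finer comparison must take the size of the level sets into account. Hansen, Jaumard and Lu [7], for d = 1, and Bachoc, Cesari and Gerchinovitz [2] related the cost of certifying an ε-optimal point to the integral of $(Q-q_{\min}+\epsilon)^{-d}$; see also Munos [14]. The sharpest result of this type is due to Zhao [19]. For the maximum norm, and functions with constant strictly below one, he removed a logarithm from the lower bound and extended it to random methods. His upper and lower bounds still differ by a factor exponential in d, and this factor is also his bound on the gain from randomization. These results therefore leave the high-dimensional question open.

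We use the level sets to define classes of functions and take the worst case over each class. In Section 2 the random and the non-random problem are each reduced to an extremal problem for probability measures, for any norm and any convex domain. In Section 3 both extremal problems are solved asymptotically in Euclidean space. Suppose, for example, that the level sets are at most three times as large as those of $\lambda\|x\|$, where $0<\lambda\le1$. Up to factors $e^{o(d)}$, the best random and non-random methods then need

$$\lambda^{-d}\qquad\text{and}\qquad \big(\sqrt{1+\lambda}+\sqrt{1-\lambda}\big)^d\,\lambda^{-d}$$

evaluations, respectively. Only evaluations of Q are counted throughout. The auxiliary computations of our method are expensive.

## 2. A progressive search that is nearly minimax

Fix a norm on $\mathbf R^d$, a closed convex set Ω with nonempty interior, and a compact set $B\subseteq\Omega$ of diameter at most D. Let $S(x,h)$ be the closed ball in Ω with center x and radius h, empty if $h<0$. Put $V_0(h)=\sup_{x\in B}\operatorname{vol}S(x,h)$.

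For a nondecreasing function V, let $\mathcal Q(V)$ be the class of functions on Ω that satisfy (1), attain their infimum $q_{\min}$ in B, and have

$$\operatorname{vol}\{Q\le q_{\min}+h\}\le V(h),\qquad\text{all }h\ge0. \tag{2}$$

The cost of a sequential method on Q is the expected index of its first evaluation with value at most $q_{\min}+\epsilon$. Let $N_1(V,\epsilon)$ be the infimum, over random methods, of the worst cost on $\mathcal Q(V)$. Let $N_2(V,\epsilon)$ be the same infimum over non-random methods. These methods may depend on V.

The following method does not use V. Let $0<\epsilon\le D$, $0<\delta\le1/9$ and $\epsilon'=(1-3\delta)\epsilon$. Let $A_0\subseteq B$ be a $\delta\epsilon$-net of B with at most $(1+2D/\delta\epsilon)^d$ points. Let $\mathcal H$ be the set of numbers $\epsilon'(1+\delta)^i$, $i\ge0$, that do not exceed $3dD$.

(i) Evaluate Q at a point of B, call the value M, and put $q=M-D$.

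(ii) Put $\Delta=M-q$. If $\Delta\le\epsilon$, stop and return the best point seen. Otherwise begin a *phase* with $A=A_0$ and $t=q+2\delta\Delta$.

(iii) Make a *sweep*. For each $k=1,2,4,\ldots$ not exceeding $\#A$, let $r(z)$ be the distance from z to its k-th nearest point of A. Evaluate Q at a minimizer of r. For each $h\in\mathcal H$ with $\operatorname{vol}\{r\le h\}>0$, also evaluate Q at one point z of $\{r\le h\}$, chosen as follows.

- *Version 1 (random):* z is uniformly distributed.
- *Version 2 (non-random):* z maximizes the volume of $S(z,h-r(z))\setminus U_h$. Here $U_h$ is the union of the balls $S(y,t+h-Q(y))$ over the points y evaluated in earlier sweeps of the phase.

(iv) For each point z of the sweep, delete from A the points of $S(z,Q(z)-t)$. If a value at most $M-\delta\Delta$ has been found, replace M by the best value and go to (ii). Otherwise, if A is empty, increase q by $\delta\Delta$ and go to (ii). Otherwise go to (iii).

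Unlike the methods of [4, 13, 17, 18], this one may evaluate Q at points that have already been excluded. Such a point can be the best place from which to exclude the remaining candidates.

The analysis rests on one notion. For a probability measure ν on B and a number $K\ge1$, let

$$r(z)=\min\{h\ge0:\nu(S(z,h))\ge1/K\}. \tag{3}$$

This function is used in geometric inference [3]. It satisfies (1), and

$$\nu\{p:\|z-p\|<r(z)\}\le1/K. \tag{4}$$

We call $(\nu,K)$ a *hiding pair of type j* for $(V,\epsilon)$ if $r>\epsilon$ everywhere and, for all $h\ge0$,

$$\operatorname{vol}\{r\le h\}\le V(h)\qquad(j=1), \tag{5}$$

$$\operatorname{vol}\bigcup_{i=1}^nS(z_i,h-r(z_i))\le V(h)\quad\text{for all }n\le K,\ z_1,\dots,z_n\in\Omega\qquad(j=2). \tag{6}$$

Let $K_j(V,\epsilon)$ be the supremum of K over such pairs, or 1 if there is none. The union in (6) lies in $\{r\le h\}$, so (6) is weaker than (5). This is where randomization gains: to mislead a non-random method, a function need only be low at the points that the method will visit.

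**Theorem 1.** *Let $j\in\{1,2\}$. For every V,*

$$N_j(V+V_0,\epsilon)\ge\tfrac12K_j(V,\epsilon). \tag{7}$$

*For every V and every $Q\in\mathcal Q(V)$, version j stops with probability one and returns a point with value at most $q_{\min}+\epsilon$. Its expected number of evaluations is at most*

$$c\,d^2\delta^{-3}\ell^4\,K_j(V',\epsilon')\ \le\ 2c\,d^2\delta^{-3}\ell^4\,N_j(V'+V_0,\epsilon'), \tag{8}$$

*where $V'(h)=2V((1+4\delta)h)$, $\ell=\log(dD/\delta\epsilon)$, and c is an absolute constant.*

The proof follows a pattern familiar from learning with queries [8]. Either some query eliminates many candidates, or the remaining candidates yield a lower bound for every method.

## 3. The cost of search in high dimensions

From now on the norm is Euclidean, $\Omega=\mathbf R^d$ and $B=[0,1]^d$. Thus the cube contains a global minimizer, but Q may be evaluated anywhere.

A *profile* is a nondecreasing function f on $[0,\infty)$ with Lipschitz constant at most one and $f(0)=0$. Put

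$$V_f(h)=\operatorname{vol}\{x\in\mathbf R^d:f(\|x\|)\le h\},\qquad N_j=N_j(3V_f,\epsilon).$$

The functions in $\mathcal Q(3V_f)$ need not be radial or unimodal. Only the volumes of their level sets are restricted.

For $R>0$ and $0<\phi\le\pi/2$, define

$$g_1(\rho;R,\phi)=\begin{cases}R\sin\phi,&\rho\le R\cos\phi,\\ (\rho^2+R^2-2\rho R\cos\phi)^{1/2},&\rho\ge R\cos\phi,\end{cases}$$

$$g_2(\rho;R,\phi)=\begin{cases}(\rho+R)\sin\phi,&\rho\le R,\\ (\rho^2+R^2-2\rho R\cos2\phi)^{1/2},&\rho\ge R.\end{cases}$$

Call $(R,\phi)$ *j-admissible* if

$$R\sin\phi\ge\epsilon\quad\text{and}\quad f(\rho)\le g_j(\rho;R,\phi)\ \text{ for all }\rho\ge0. \tag{9}$$

The pair $(\epsilon,\pi/2)$ is always admissible. Let $\phi_j$ be the infimum of φ over the j-admissible pairs.

**Theorem 2.** *For every fixed profile f and every fixed $\epsilon>0$,*

$$\lim_{d\to\infty}N_j^{1/d}=\frac1{\sin\phi_j},\qquad j=1,2,$$

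*the limit being infinite if $\phi_j=0$. Version j of the method, with $\delta=1/d$, attains this rate without knowledge of f.*

The lower bounds come from hiding the minimizer on a sphere. The non-random one resembles Elekes's argument for volume computation [6]. The main work is to show that no other measure hides the minimizer better than a sphere does. This is an isoperimetric statement about all the level sets of (3) at once (Lemma A.2).

**Theorem 3.** *Fix $\epsilon>0$.*

(a) *If f is a profile with $\liminf_{\rho\to\infty}f(\rho)/\rho>0$, then $0<\phi_1/2\le\phi_2<\phi_1$. Consequently*

$$1<\lim_{d\to\infty}(N_2/N_1)^{1/d}<2.$$

(b) *If $f(\rho)=\rho$, then $N_1=O(d^6\log^5d)$, while $N_2=2^{d/2+o(d)}$.*

**Example.** (i) Let $f(\rho)=\lambda\rho$ with $0<\lambda\le1$. The infimum of $g_1/\rho$ is $\sin\phi$, and that of $g_2/\rho$ is $\sin\min(2\phi,\pi/2)$. Hence $\sin\phi_1=\sin2\phi_2=\lambda$, which gives the rates quoted in the Introduction. Here $\phi_2=\phi_1/2$, the extreme case of Theorem 3(a).

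(ii) Let $f(\rho)=\rho^2/2$ for $\rho\le1$ and $f(\rho)=\rho-1/2$ thereafter. Admissibility requires $f(R\cos\phi)\le R\sin\phi$ for $j=1$, and $f(R)\le2R\sin\phi$ for $j=2$. It holds if $R\sin\phi=\epsilon$ and $f(R+j\epsilon)\le j\epsilon$. As $\epsilon\to0$, the two limits in Theorem 2 are therefore asymptotic to $\sqrt{2/\epsilon}$ and $\sqrt{4/\epsilon}$. For quadratic level sets and small ε, randomization gains a factor close to $\sqrt2$ per dimension.

(iii) Let $f(\rho)=\max(0,\rho-a\epsilon)$ with $a>0$. The second condition in (9) becomes $R\cos j\phi\le a\epsilon$, and the two limits are

$$\sqrt{1+a^2}\qquad\text{and}\qquad \tfrac12\big(a+\sqrt{a^2+8}\big).$$

The first lies strictly between the bases a and $1+a$ of the volume ratios $V_f(0)/V_0(\epsilon)$ and $V_f(\epsilon)/V_0(\epsilon)$. Neither ratio gives the correct rate.

## Appendix

**Proof of Theorem 1.** We begin with (7). It is trivial if there is no hiding pair, since the class contains $\|\cdot-p\|$ for $p\in B$.

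Let $(\nu,K)$ be of type 1. Draw p from ν and put $Q_p=\min(r,\|\cdot-p\|)$. This function has minimum 0 and belongs to $\mathcal Q(V+V_0)$. Fix the internal randomness of a method, and let $z_1,z_2,\ldots$ be its queries when the answers are $r(z_i)$. Unless $\|z_i-p\|<r(z_i)$ for some $i\le n$, its first n answers on $Q_p$ are the same, and all exceed ε. By (4), it succeeds within n steps with probability at most $n/K$. Its mean cost is thus at least $\sum_{n\ge0}(1-n/K)_+\ge K/2$.

Let $(\nu,K)$ be of type 2. Answer the first $n<K$ queries of a non-random method by $r(z_i)$. By (4), some $p\in B$ has $\|z_i-p\|\ge r(z_i)$ for all i. The function

$$Q(x)=\min\Big(\|x-p\|,\ \min_{i\le n}\big(r(z_i)+\|x-z_i\|\big)\Big)$$

agrees with the answers, because r satisfies (1). It has minimum 0 and lies in $\mathcal Q(V+V_0)$ by (6). Hence $N_2(V+V_0,\epsilon)\ge K$. This proves (7), and with it the second inequality in (8).

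We turn to the method. Every deleted point x has $Q(x)\ge t$. If A becomes empty, then $q_{\min}\ge t-\delta\epsilon\ge q+\delta\Delta$. Thus $q\le q_{\min}\le M$ at all times, and the returned point is ε-optimal. Each phase multiplies Δ by at most $1-\delta$, so there are $O(\ell/\delta)$ phases. Since $\log\#A_0=O(d\ell)$ and $\#\mathcal H=O(\ell/\delta)$, a sweep takes $O(d\ell^2/\delta)$ evaluations.

Write $K=K_j(V',\epsilon')$. It is finite: for a hiding pair every ball of radius ε′ has measure less than the reciprocal of the second member of the pair, and finitely many such balls cover B. It remains to show that a phase has $O(Kd\ell/\delta)$ sweeps on average.

Call a sweep *productive* if it ends the phase or deletes at least $\#A/2K$ points. A phase has at most $2K\log\#A_0+2$ productive sweeps. If $\#A\le2K$, take $k=1$. Otherwise take the power k of two with $K<\#A/k\le2K$. For the corresponding r, any evaluation with

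$$Q(z)\ge t+r(z) \tag{10}$$

deletes at least k points, and so makes the sweep productive.

Suppose that $\min r\le(1-3\delta)\Delta$, as is always true for $k=1$. At a minimizer of r, either $Q(z)\le M-\delta\Delta$ or (10) holds. The sweep is productive in both cases.

Suppose instead that $r>(1-3\delta)\Delta>\epsilon'$ everywhere. The function r is (3) for the uniform measure on A and the number $\#A/k>K$. Hence (5), respectively (6), fails for V′ at some $h>(1-3\delta)\Delta$.

We have $h<2dD$. Otherwise, with $x_0\in B$ a minimizer of Q, the convexity of Ω would give

$$\operatorname{vol}\{r\le h\}\le\operatorname{vol}S(x_0,h+D)\le(1+D/h)^d\operatorname{vol}S(x_0,h)\le2V(h).$$

Choose $h'\in\mathcal H\cap[h,(1+\delta)h]$ and put $w=\operatorname{vol}\{Q\le t+h'\}$. Since $2\delta\Delta\le3\delta h$,

$$w\le V(h'+2\delta\Delta)\le V'(h)/2.$$

In version 1 we get $\operatorname{vol}\{r\le h'\}>2w$. The point drawn from this set satisfies (10) with probability at least 1/2.

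In version 2, some union of at most 2K balls $S(z_i,h'-r(z_i))$ has volume greater than 2w. By (1), $U_{h'}\subseteq\{Q\le t+h'\}$. Therefore the chosen ball $S(z,h'-r(z))$ has volume greater than $w/2K$ outside $U_{h'}$. If (10) fails, this ball becomes part of $U_{h'}$. Within a phase w depends on h′ only, so this happens at most 2K times for each h′. There are thus at most $2K\#\mathcal H$ unproductive sweeps in a phase. This proves (8). ∎

In the rest of the Appendix, $\omega_d$ is the volume of the Euclidean unit ball. We use three classical facts.

(F1) A cap of angle $\psi\le\pi/2$ on the sphere has normalized measure between $\sin^d\psi/(2d)$ and $\frac12\sin^{d-1}\psi$.

(F2) (Brunn–Minkowski.) The s-neighborhood of a compact set of volume at least $\omega_d\rho^d>0$ has volume at least $\omega_d(\rho+s)^d$.

(F3) (Riesz; see [10, Chapter 3].) Let E and F have finite volume, let $E^*$ and $F^*$ be the centered balls of the same volumes, and let S be a centered ball. Then $\int_F1_E*1_S\le\int_{F^*}1_{E^*}*1_S$.

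**Lemma A.1.** *Let $p=(R\cos\phi,-R\sin\phi)\in\mathbf R^2$.*

(a) *The values $g_1(\rho)$ and $g_2(\rho)$ are the distances from p to the horizontal half-lines extending to the right from $(\rho,0)$ and from $(\rho\cos\phi,\rho\sin\phi)$, respectively.*

(b) *The function $g_j$ is nondecreasing in ρ and homogeneous of degree one in $(\rho,R)$. The difference $g_j-\rho$ is nonincreasing, with limit $-R\cos j\phi$.*

(c) *If $\phi<\phi'\le\pi/2$, then $\inf_\rho\,[g_j(\rho;1,\phi')-g_j(\rho;1,\phi)]>0$.*

**Proof of Lemma A.1.** Parts (a) and (b) are read off from the formulas. The difference in (c) is continuous and positive on $[0,\infty)$, and it has a positive limit by (b). ∎

The proof of the next lemma observes a random point through Gaussian noise, as in Eldan's localization [5]. It bounds volumes by a change of drift, in the spirit of Lehec's treatment of Föllmer's formula [9]. For large ρ the lemma is a minoration of Sudakov type; see Liu [12] for related sharp bounds.

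**Lemma A.2.** *Fix $0<\phi<\pi/2$, $\eta>0$, $T\ge1$ and $\epsilon_0>0$. The following holds for all large d. Let ν be a probability measure on $[0,1]^d$, let $K\ge(e^\eta/\sin\phi)^d$, and suppose that the function r in (3) exceeds $\epsilon_0$ everywhere. Then there is an $R>0$ such that*

$$\operatorname{vol}\{r\le g_1(\rho;R,\phi)+\eta R\}\ge\omega_d\rho^d,\qquad 0<\rho\le TR. \tag{11}$$

**Proof of Lemma A.2.** Put $\sigma=1/\sin\phi$, $v=\sigma^2-1$ and $L=d\log\sigma$. Let $\beta>0$ be small in terms of φ, η and T. Constants in $O(\cdot)$ depend on φ and T only. An event is called negligible if its probability is exponentially small in d, uniformly in ν.

Let X have law ν, let W be an independent standard Brownian motion in $\mathbf R^d$, and let $Y_s=sX+W_s$. Write $\mathcal F_s$ for the filtration of Y, and put

$$m_s=\mathbf E\{X\mid\mathcal F_s\},\qquad \xi_s=X-m_s.$$

We need two facts from filtering theory [11, Chapter 7]. First,

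$$\bar W_s=Y_s-\int_0^sm_t\,dt=W_s+\int_0^s\xi_t\,dt$$

is an $\mathcal F_s$-Brownian motion. Second, the joint law of X and $(Y_t)_{t\le s}$ has density $e^{I_s}$ with respect to the product of its marginals, where

$$I_s=\int_0^s\langle\xi,dW\rangle+\tfrac12\int_0^s\|\xi\|^2dt.$$

If $r(z)>h$, then $\nu(S(z,h))<1/K$. Hence for every $\mathcal F_s$-measurable point Z and all h and λ,

$$\mathbf P\{\|Z-X\|\le h,\ I_s\le\lambda,\ r(Z)>h\}\le e^\lambda/K. \tag{12}$$

*Step 1: choice of the scale.* We have $t\xi_t=\mathbf E\{W_t\mid\mathcal F_t\}-W_t$. The inequalities of Cauchy–Schwarz and Jensen give

$$\mathbf E\exp(t\|\xi_t\|^2/16)\le\mathbf E\exp(\|W_t\|^2/4t)=2^{d/2}.$$

Let $s_i=\beta(1+\beta)^i$ for $i\ge0$, and $s_{-1}=0$. For $i\ge1$, Jensen's inequality in t and Markov's inequality show that $\int_{s_{i-1}}^{s_i}\|\xi\|^2\le16\beta d$ outside a negligible event. For $i=0$ this holds because $\|\xi\|^2\le d$. By the exponential supermartingale inequality,

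$$\int_{s_{i-1}}^{s_i}\langle\xi,dW\rangle\le\tfrac12\int_{s_{i-1}}^{s_i}\|\xi\|^2+\beta d$$

except with probability $e^{-\beta d}$. So $I_{s_i}-I_{s_{i-1}}\le17\beta d$ outside a negligible event.

Let J be the first index with $s_J\ge2d/\epsilon_0^2$. It is of order $\log d$. Apply (12) with $s=s_J$, $Z=Y_s/s$, $h=\epsilon_0$ and $\lambda=L$. The event $\|Z-X\|>\epsilon_0$ is negligible and $r(Z)>\epsilon_0$ always holds, so $\{I_{s_J}\le L\}$ is negligible. Considering the first i with $I_{s_i}>L$, we find a non-random time s with

$$\mathbf P\{L<I_s\le L+17\beta d\}\ge\frac1{2(J+1)}. \tag{13}$$

The conclusion (11) is invariant under dilation, and the rest of the proof uses only that X is bounded. By Brownian scaling we may thus assume that $s=1$. We prove (11) with $R=\sqrt{vd}$. From here on, unmarked time integrals run over $[0,1]$.

*Step 2: a formula for volumes.* Put

$$c_s=\frac1{1+vs},\qquad G_s=\int_0^sc\,d\bar W,\qquad \theta_s=m_s-vc_sY_s,$$

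and write $G=G_1$. Since $\int c^2=\sigma^{-2}$, the vector σG is standard normal. From $d(cY)=c\,(d\bar W+\theta\,ds)$ we get $Y_1=\sigma^2(G+\int c\theta)$. For $-\sigma^{-2}\le\mu\le T$, put $\alpha=1+\mu$ and

$$Z=Y_1+\mu\sigma^2G=\alpha\sigma^2\int c\,(d\bar W+\alpha^{-1}\theta\,ds).$$

The process θ is the sum of a bounded process and a Gaussian one, so Novikov's condition holds on short intervals. By Girsanov's theorem, under the measure with density

$$\exp\Big(-\alpha^{-1}\!\int\langle\theta,d\bar W\rangle-\tfrac12\alpha^{-2}\!\int\|\theta\|^2\Big)$$

the vector Z is centered normal with covariance $\alpha^2\sigma^2$ times the identity. Dividing by this normal density, we obtain for every Borel set E

$$\operatorname{vol}E=\mathbf E\{1_E(Z)e^H\},\qquad H=\frac d2\log(2\pi\alpha^2\sigma^2)+\frac{\sigma^2}2\|G\|^2+\frac{a_1}\alpha-\frac{a_2}{\alpha^2}. \tag{14}$$

Here

$$a_1=\sigma^2\Big\langle G,\int c\theta\Big\rangle-\int\langle\theta,d\bar W\rangle,\qquad a_2=\frac12\int\|\theta\|^2-\frac{\sigma^2}2\Big\|\int c\theta\Big\|^2 .$$

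These do not depend on μ, and $a_2\ge0$ by the Cauchy–Schwarz inequality.

*Step 3: two identities.* Let $w=\xi+vcW$ and $\Gamma=\langle G,W_1\rangle$. Then $\theta=cX-w$, and the term $cX$ cancels from both $a_1$ and $a_2$. Also $d(cW)=c\,(d\bar W-w\,ds)$, so $\int cw=G-W_1/\sigma^2$. Therefore

$$a_1=\int\langle w,d\bar W\rangle-\sigma^2\|G\|^2+\Gamma,\qquad a_2=\frac12\int\|w\|^2-\frac{\sigma^2}2\|G\|^2+\Gamma-\frac{\|W_1\|^2}{2\sigma^2}.$$

Itô's formula for $vc\|W\|^2/2$ gives

$$\int\langle w,d\bar W\rangle-\frac12\int\|w\|^2=I_1+\int vc\langle W,dW\rangle-\frac12\int v^2c^2\|W\|^2=I_1-L+\frac{v\|W_1\|^2}{2\sigma^2}.$$

It follows that

$$a_1-a_2=I_1-L+\tfrac12\big(\|W_1\|^2-\sigma^2\|G\|^2\big). \tag{15}$$

Next put $M'=\int\langle\xi,dW\rangle$ and $M''=\int\langle G_s,dW_s\rangle$. The product rule gives

$$v\Gamma=\int\langle w-\xi,d\bar W\rangle+vM''+2L.$$

Since $\int\langle\xi,d\bar W\rangle=2I_1-M'$, we conclude that

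$$a_1=\sigma^2\Gamma-\sigma^2\|G\|^2+2(I_1-L)-M'-vM''. \tag{16}$$

Outside a negligible event, $\|W_1\|^2$ and $\sigma^2\|G\|^2$ are within $\beta d$ of d, and $\int\|G_s\|^2\le2d$. The last claim follows from $\mathbf E\exp(\|G_s\|^2/4)\le2^{d/2}$ and Jensen's inequality. Moreover, a continuous martingale M started at 0 satisfies $|M_1|\le\frac\beta2\langle M\rangle_1+\beta d$, except with probability $2e^{-\beta^2d}$.

Apply this to M′ and M″ on the event in (13). Since $\langle M'\rangle=2(I_1-M')$, we get $\langle M'\rangle=O(d)$, and then $M',M''=O(\beta d)$. Now (15) and (16) give

$$a_1=a_2+O(\beta d),\qquad \sigma^2\Gamma=d+a_2+O(\beta d).$$

In particular, $0\le a_2=O(d)$. Divide the range of $a_2/d$ into intervals of length β. We obtain a number $u\ge0$ and an event $\mathcal G$, of probability at least $1/d$ for large d, on which all the above estimates hold and

$$a_1/d=u+O(\beta),\qquad a_2/d=u+O(\beta),\qquad \sigma^2\Gamma/d=1+u+O(\beta). \tag{17}$$

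*Step 4: choice of μ.* As $g_1$ is constant up to $R\cos\phi$, it suffices to treat $R\cos\phi\le\rho\le TR$. Write $\rho=\sqrt d\,(v/\sigma+b)$, so that $0\le b\le T\sigma$ and $g_1(\rho)^2=d\,(v/\sigma^2+b^2)$. With $b_0=(1+\mu\sigma^2)/\sigma$, choose $\mu\in[-\sigma^{-2},T]$ such that

$$b_0^2+2\mu u=b^2.$$

This is possible because the left side is at most 0 at the lower end and at least $T^2\sigma^2$ at the upper end. Note that $\alpha\ge v/\sigma^2$ and $\alpha\sigma=v/\sigma+b_0$.

If $b_0>0$, then

$$b-b_0\le\frac{\mu u}{b_0}=\frac{\sigma\mu u}{1+\mu\sigma^2}\le\frac{\sigma\mu u}{\alpha},$$

for either sign of μ. If $b_0=0$, then $\mu<0$, which forces $u=b=0$. In both cases

$$\rho/\sqrt d\le\alpha\sigma\,(1+\mu u/\alpha^2)\le\alpha\sigma\,e^{\mu u/\alpha^2}.$$

By (14), (17) and the bound $\omega_d\le(2\pi e/d)^{d/2}$, we have on $\mathcal G$

$$e^H\ge\Big(\sqrt{2\pi e}\;\alpha\sigma\,e^{\mu u/\alpha^2-O(\beta)}\Big)^d\ge\omega_d\big(\rho\,e^{-O(\beta)}\big)^d.$$

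Also on $\mathcal G$,

$$\|Z-X\|^2=\|W_1+\mu\sigma^2G\|^2=d\big(1+2\mu(1+u)+\mu^2\sigma^2+O(\beta)\big)=g_1(\rho)^2+O(\beta d).$$

For small β this gives $\|Z-X\|\le h$, where $h=g_1(\rho)+\eta R/2$. If $17\beta<\eta$, then (12) shows that $\mathcal G\cap\{r(Z)>h\}$ is negligible. Taking $E=\{r\le h\}$ in (14), we find

$$\operatorname{vol}E\ge\frac{\omega_d}{2d}\big(\rho\,e^{-O(\beta)}\big)^d.$$

The set in (11) contains the $\eta R/2$-neighborhood of E. Since $\rho\le TR$, fact (F2) gives (11) for small β and large d. ∎

**Proof of Theorem 2.** *Lower bounds.* There is nothing to prove if $\phi_j=\pi/2$. Let $\phi_j<\phi<\pi/2$. By Lemma A.1(c) there is an R with $R\sin\phi>\epsilon$ and $f\le g_j(\cdot;R,\phi)$.

Move the origin to the center of B. By (F1), for large d at least half of the sphere of radius R lies in B. Let ν be uniform on that part, and let $K=d^{-1}\sin^{1-d}\phi$. A cap of angle φ has ν-measure less than $1/K$. With p as in Lemma A.1, it follows that

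$$r(z)\ge\big\|(\|z\|,0)-p\big\|\ge g_1(\|z\|)>\epsilon. \tag{18}$$

For $j=1$, this shows that $(\nu,K)$ is a hiding pair for $(V_f,\epsilon)$.

For $j=2$, fix h with $V_f(h)<\infty$ and write $V_f(h)=\omega_d\bar\rho^{\,d}$. Then $\bar\rho\ge h$, and $g_2(\rho)>h$ for $\rho>\bar\rho$. Let y be a point of $S(z,h-r(z))$ with $\|y\|>\bar\rho$. Use plane coordinates in which $z=(\|z\|,0)$ and $y=(y_1,y_2)$ with $y_2\ge0$. By (18), every point of the ball in this plane is within distance h of p.

The polar angle of y is less than φ. Otherwise the point $\|y\|(\cos\phi,\sin\phi)$, which is no farther from z than y is, would give $g_2(\|y\|)\le h$. Lemma A.1(a) now yields $g_2(y_2/\sin\phi)\le h$, so $y_2\le\bar\rho\sin\phi$.

The part of $S(z,h-r(z))$ outside $S(0,\bar\rho)$ thus lies in a cylinder of radius $\bar\rho\sin\phi$ and length $2\bar\rho$. Since $2\omega_{d-1}\le d\omega_d$, its volume is at most $V_f(h)/K$. So $(\nu,K)$ is a hiding pair of type 2 for $(2V_f,\epsilon)$.

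In both cases $V_0\le V_f$, and (7) gives $N_j\ge K/2$. Let $d\to\infty$, and then let φ decrease to $\phi_j$.

*Upper bounds.* We may assume $\phi_j>0$. Let $0<\phi<\phi'<\phi_j$. By Lemma A.1, for every small enough $\eta>0$ we have

$$g_j(\rho;R,\phi')\ge g_j(\rho;R,\phi)+4\eta R,\qquad\text{all }\rho,R. \tag{19}$$

Choose $T\ge1$ so that $g_j(T;1,\phi)-T$ is within η of its limit. Take $\delta=1/d$ and $D=\sqrt d$ in Theorem 1, so that $V'(h)=6V_f((1+4/d)h)$. We claim that, for large d,

$$K_j(V',\epsilon')\le(e^\eta/\sin\phi)^d. \tag{20}$$

With (8), this proves the theorem on letting $\eta\to0$ and $\phi\to\phi_j$.

Suppose that a hiding pair $(\nu,K)$ violates (20). Take R from Lemma A.2 with $\epsilon_0=\epsilon/2$, and write $g_j(\rho)=g_j(\rho;R,\phi)$. We first show that

$$V'\big(g_j(\rho)+2\eta R\big)>6\,\omega_d\rho^d,\qquad0<\rho\le TR. \tag{21}$$

For $j=1$ this follows from (5), (11) and (F2), because $(1+\eta/T)^d>6$ for large d.

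For $j=2$ we use a rearrangement argument of the kind surveyed in [16]. Let $x=(\max(\rho,R)\cos\phi,\ \rho\sin\phi)$, so that $\|x-p\|=g_2(\rho)$ and $\|x\|\le TR$. Its polar angle $\psi\le\phi$ satisfies $\|x\|\sin\psi=\rho\sin\phi$. The segment from p to x crosses the horizontal axis at a point $(\zeta,0)$ with $R\cos\phi\le\zeta\le TR$. Its two pieces have lengths $g_1(\zeta)$ and $s=g_2(\rho)-g_1(\zeta)$.

By (11), there is a set $E\subseteq\{r\le g_1(\zeta)+\eta R\}$ of volume $\omega_d\zeta^d$. Draw $n=\lfloor K\rfloor$ independent uniform points $z_i$ from E. For $h=g_2(\rho)+2\eta R$, the union in (6) contains the balls $z_i+S$, where $S=S(0,s+\eta R)$. Put

$$\chi=\frac{1_E*1_S}{\operatorname{vol}E},\qquad \chi^*=\frac{1_{E^*}*1_S}{\operatorname{vol}E}.$$

These functions have equal integrals, and (F3) with $F=\{\chi>1/n\}$ gives $\int(\chi-1/n)_+\le\int(\chi^*-1/n)_+$. The expected volume of the union is therefore at least

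$$\int\big(1-(1-\chi)^n\big)\ge\frac12\int\min(1,n\chi)\ge\frac12\int\min(1,n\chi^*). \tag{22}$$

Consider y in the shell $\|x\|\le\|y\|\le\|x\|+\eta R/2$. For large d this shell has volume at least $13\,\omega_d\|x\|^d$. A point of $E^*$ lies in $y+S$ if its norm is at least $\zeta-\eta R/2$ and its angle with y is at most ψ. By (F1), $\chi^*(y)\ge\sin^d\psi/(4d)$ for large d. As $n\ge4d\sin^{-d}\phi$,

$$\min(1,n\chi^*(y))\ge(\sin\psi/\sin\phi)^d=(\rho/\|x\|)^d.$$

Hence (22) exceeds $6\omega_d\rho^d$, and (6) gives (21).

By (21) and the definition of $V_f$, we have for large d

$$f(\rho)\le(1+4/d)\big(g_j(\rho)+2\eta R\big)\le g_j(\rho)+3\eta R,\qquad\rho\le TR.$$

For $\rho>TR$, the choice of T gives $f(\rho)\le f(TR)+\rho-TR\le g_j(\rho)+4\eta R$. So $f\le g_j(\cdot;R,\phi')$ everywhere, by (19).

Finally, (11) shows that $(1-3/d)\epsilon<\min r\le R(\sin\phi+\eta)$, while (19) at $\rho=0$ gives $\sin\phi'\ge\sin\phi+4\eta$. Thus $R\sin\phi'\ge\epsilon$ for large d. The pair $(R,\phi')$ is j-admissible, which contradicts $\phi'<\phi_j$. This proves (20). ∎

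**Proof of Theorem 3.** (a) A 1-admissible pair with $\phi<\pi/2$ satisfies $\tan\phi\ge\max(\epsilon,f(\rho))/\rho$ at $\rho=R\cos\phi$. The right side is bounded away from zero, so $\phi_1>0$.

Let $\phi\le\pi/4$. The value $g_1(\rho;R,2\phi)$ is the distance from p to the set $\{\rho'(\cos\phi,\sin\phi):\rho'\ge\rho\}$. By Lemma A.1, it is at least $g_2(\rho;R,\phi)$. So if $(R,\phi)$ is 2-admissible, then $(R,2\phi)$ is 1-admissible. Hence $\phi_1\le2\phi_2$, an inequality that is trivial when $\phi_2\ge\pi/4$.

Next, $g_2>g_1$ for $\rho>0$. For $\rho\ge R$ this holds because $\cos2\phi<\cos\phi$. It then holds on $(0,R)$, since $g_1$ is convex, $g_2$ is linear there, and the two agree at 0. The functions

$$\gamma_j(\rho,\phi)=g_j(\rho;1/\sin\phi,\phi)-\rho$$

extend continuously to $[0,\infty]\times(0,\pi/2]$, and $\gamma_2>\min(0,\gamma_1)$ on this whole set. By compactness there is a $\phi'<\phi_1$ such that $\gamma_2(\cdot,\phi')\ge\min(0,\gamma_1(\cdot,\phi))$ for all φ close to $\phi_1$.

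Take a 1-admissible pair $(R,\phi)$ with such a φ. Since $f\le\min(\rho,g_1)$, homogeneity shows that $(R\sin\phi/\sin\phi',\phi')$ is 2-admissible. Thus $\phi_2<\phi_1$. By Theorem 2 the limit in (a) equals $\sin\phi_1/\sin\phi_2$, which exceeds 1 and is at most $2\cos(\phi_1/2)$.

(b) The claim about $N_2$ is Example (i) with $\lambda=1$. For $N_1$, apply (8) with $\delta=1/d$ and $D=\sqrt d$. Here $V'(h)\le6e^4\omega_dh^d$. It suffices to show that every hiding pair of type 1 for $(V',\epsilon')$ has $K=O(d\log d)$.

Fix $x\in B$, and consider r along a ray from x, as a function of the distance s. Since $\epsilon'<r\le s+D$, there is an $s_0\le dD$ at which $r=(1+1/d)s_0$. For $(1-1/d)s_0\le s\le s_0$ we have $s<r\le(1+2/d)s_0$. Integration in polar coordinates gives

$$\int_{\{z:\ \|z-x\|<r(z)\le3dD\}}\frac{dz}{\omega_d\,r(z)^d}\ge\frac{1-e^{-1}}{e^2}>\frac1{12}.$$

Average over x with respect to ν, and use (4) and then (5):

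$$\frac K{12}\le\int_{\{r\le3dD\}}\frac{dz}{\omega_d\,r(z)^d}\le6e^4\Big(1+d\log\frac{3dD}{\epsilon'}\Big).$$

Hence $K=O(d\log d)$. ∎
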